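# A Short Proof of the Minimax Lower Bound for Low Separation Rank Tensor GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Taki, Sarwate and Bajwa (2023) gave a minimax lower bound for estimating a coefficient tensor of Low Separation Rank (LSR) in a Generalized Linear Model (GLM). Their argument combines a packing of LSR tensors with Fano's inequality. This work derives the bound, with the same constants, from two integrations by parts and two short lemmas of linear algebra. The original bound is intended for a sufficiently large parameter ball, but its printed statement has no condition on the radius and is false without one. We prove an inequality that holds at every radius and implies the original bound above an explicit threshold. We also show that neither of the two conditions defining this threshold can be removed. The bounds for Tucker and CANDECOMP/PARAFAC (CP) models follow from the same proof.

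## 1 Introduction

A GLM describes a response through an exponential family whose natural parameter is linear in the covariates. When the covariates form an $m_1\times\dots\times m_K$ tensor, as in medical imaging, the coefficients can far outnumber the samples. Low-rank decompositions reduce their number. The LSR decomposition does so by adding $S$ Tucker tensors that share one $r_1\times\dots\times r_K$ core.

The main theorem of Taki et al. (2023, Theorem 6) limits the accuracy attainable in this model. Suppose there are $n$ samples, the covariates are Gaussian with covariance $\Sigma_x$, and the mean function is bounded by $M$. The theorem states that the minimax risk over LSR tensors of norm less than $d$ satisfies

$$
\varepsilon^*\ \ge\ \varepsilon_0\triangleq\frac{N}{128M\|\Sigma_x\|_2\,n},\qquad
N\triangleq\frac S{16}\sum_{k}(m_k-1)r_k+\prod_{k}(r_k-1)-1. \tag{1}
$$

The zero estimator shows that $\varepsilon^*\le d^2$, so (1) needs a condition on $d$. The discussion in that paper takes the radius to be sufficiently large, and its packing argument only tests risk levels in $(1,d^2/32]$.

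### 1.1 Contributions

We prove (1) for all dimensions, ranks, separation ranks, sample sizes and covariance matrices, whenever $d$ exceeds an explicit threshold. Consider the usual setting of tall factor matrices that have, in total, fewer parameters than the full tensor. There it suffices that $\varepsilon_0\le d^2/2$ and $d\|\Sigma_x\|_2^{1/2}\ge 1/25$. For logistic regression the first of these conditions is enough.

The original proof builds $KS+1$ Gilbert–Varshamov codes, orthonormalises the resulting factors, and estimates all pairwise distances from both sides. It then passes through Kullback–Leibler divergence, mutual information, a decoder and Fano's inequality. None of these steps is needed here. We rotate one tensor at random and integrate by parts over the rotation.

### 1.2 Relation to Prior Work

Packing arguments give lower bounds for low-rank matrix logistic regression (Taki et al., 2021) and for Poisson tensor regression (Llosa-Vite & Dunlavy, 2026). Liang & Li (2026) develop an algorithm for LSR-structured GLMs. We know of no earlier alternative proof of (1).

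Our method belongs to the family of van Trees inequalities (Gill & Levit, 1995). Lee & Courtade (2020) use a related inequality for unstructured GLMs with bounded variance. The closest technique is that of Wahl (2021, Proposition 1), who proves a van Trees inequality for equivariant models under the uniform prior on the orthogonal group. The second step of our Lemma 1 is a version of his inequality. We derive it directly, since a general $\Sigma_x$ destroys equivariance. The first step, another integration by parts, lets us work with a bounded mean in place of a bounded variance.

The geometric ideas also have precedents. Lemma 2 borrows the principle that an orbit of maximal volume is a minimal submanifold (Hsiang, 1966; Hsiang & Lawson, 1971). The identity in (6) is modelled on Takahashi's (1966) equation for such submanifolds. Lemma 3 uses limits of diverging summands, as in de Silva & Lim (2008). It also uses the growth of sums of tangent spaces under an irreducible group action, which Blomenhofer & Casarotti (2023) study in the tradition of Terracini's lemma. Our proofs do not invoke any of these results.

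### 1.3 Organization

Sections 2 and 3 fix the model and assumptions. Section 4 states the bound, examines its conditions and deduces it from three lemmas. The appendix proves the lemmas and corollaries.

## 2 Preliminaries

Let $\tilde m=\prod_k m_k\ge2$ and $\tilde r=\prod_k r_k$, where $1\le r_k\le m_k$. We identify tensors with their vectorizations, so $\|\cdot\|$ denotes both the Euclidean and the Frobenius norm. We write $\times_k$ for multiplication along mode $k$, $G_{(k)}$ for the mode-$k$ unfolding of $G$, and $e_l$ for a standard basis vector.

**Definition 1 (GLM).** Given covariates $x$ and coefficients $b$, the response has density $h(y)\exp(\eta T(y)-a(\eta))$, where $\eta=\langle b,x\rangle$.

The function $a$ is smooth, and $T(y)$ has conditional mean $a'(\eta)$ and conditional variance $a''(\eta)$.

**Definition 2 (LSR tensors).** The set $\mathcal P$ consists of the tensors

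$$\sum_{s=1}^S G\times_1B_{(1,s)}\times_2\dots\times_KB_{(K,s)},$$

where $G\in\mathbb R^{r_1\times\dots\times r_K}$ and each $B_{(k,s)}\in\mathbb R^{m_k\times r_k}$ has orthonormal columns.

As in Taki et al. (2023, Definition 5), the rank $(r_1,\dots,r_K)$ refers to the size of the core.

Let $\mathcal G\subseteq\mathbb R^{\tilde m}$ be the subspace of cores padded with zeros. Let $\mathcal U$ be the compact group of Kronecker products $O_K\otimes\dots\otimes O_1$ with each $O_k$ orthogonal of size $m_k$. Completing each factor to an orthogonal matrix gives

$$
\mathcal P=\{(U_1+\dots+U_S)g:\ U_s\in\mathcal U,\ g\in\mathcal G\}. \tag{2}
$$

Thus $\mathcal P$ is a cone. Taking all $U_s$ equal shows that it contains $Ug$ for every $U\in\mathcal U$ and $g\in\mathcal G$.

We count the degrees of freedom in one set of factors by

$$p\triangleq\sum_k(m_k-r_k)r_k .$$

The term rank presupposes that some core has unfoldings of ranks $r_1,\dots,r_K$. If no such core exists, we set $p=0$, and Theorem 3 remains valid.

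## 3 Problem Statement

We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$ from the GLM, with $b$ in $\mathcal B_d\triangleq\{b\in\mathcal P:\|b\|<d\}$. The minimax risk is

$$\varepsilon^*=\inf_{\hat b}\sup_{b\in\mathcal B_d}\mathbb E\|\hat b-b\|^2 .$$

We keep the two assumptions of the original theorem.

**Assumption 1.** The covariates satisfy $x_i\sim\mathcal N(0,\Sigma_x)$. We write $\sigma^2=\|\Sigma_x\|_2>0$.

**Assumption 2.** The mean function is uniformly bounded: $|a'|\le M$ for some $M>0$.

Taki et al. write this boundedness condition as $a'\le M$, which is the same for nonnegative $T$. In general it must be read as two-sided. A Poisson response with $T(y)=-y$ has $a'<0$, so otherwise one could let $M\to0$ in (1).

## 4 Minimax Lower Bounds for Tensor-Structured GLMs

Define

$$
D\triangleq\max\Big\{\tilde r-1,\ p,\ \tfrac1{12}\min(Sp,\tilde m)\Big\},\qquad
v\triangleq\min\Big\{\frac M{\sigma d},\ \sup_\eta a''(\eta)\Big\}. \tag{3}
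$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $d>0$ and $n\ge1$,*

$$
\varepsilon^*\ \ge\ \Big(\frac1{d^2}+\frac{nv\sigma^2}{D}\Big)^{-1}. \tag{4}
$$

*In particular, (1) holds whenever*

$$
d^2\ge2\varepsilon_0\qquad\text{and}\qquad d\sigma\ge\frac N{64D}. \tag{5}
$$

*The second condition may be replaced by $N\sup a''\le64MD$.*

To interpret (5), suppose that a core of full rank exists, that $m_k\ge2r_k$ for all $k$, and that $Sp\le\tilde m$. Then $m_k-1\le2(m_k-r_k)$, so

$$N\le Sp/8+\tilde r-1\le 5D/2 .$$

The second condition therefore follows from $d\sigma\ge1/25$. Its alternative follows from $a''\le25M$, which logistic regression satisfies.

**Corollary 1 (Tucker).** *Let $S=1$ and $m_k\ge2r_k$ for all $k$, and suppose that a core of full rank exists. If $d\sigma\ge1/25$, then*

$$\varepsilon^*\ge\frac{\frac1{16}\sum_k(m_k-1)r_k+\prod_k(r_k-1)-1}{128M\sigma^2n}$$

*whenever the right side is at most $d^2/2$.*

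**Corollary 2 (CP).** *Replace $\mathcal P$ by the tensors of CP rank at most $r$, where $K\ge2$ and $m_k\ge2r$ for all $k$. If $d\sigma\ge1/25$, then*

$$\varepsilon^*\ge\frac{\frac1{16}\sum_k(m_k-1)r+(r-1)-1}{128M\sigma^2n}$$

*whenever the right side is at most $d^2/2$.*

### 4.1 Tightness of the Conditions in Theorem 3

Since $\varepsilon^*\le d^2$, the first condition in (5) is necessary up to the factor $2$. The following example shows that the second cannot be dropped.

Take any tensor format with $N>0$ and any $d>0$. Let $y\in\{-1,1\}$ and $T(y)=My$, so that $a'(\eta)=M\tanh(M\eta)$. Choose

$$M=512\,\tilde m/N,\qquad n=4096\,\tilde m,\qquad \Sigma_x=\sigma^2I\ \text{ with }\ M\sigma d=1/4 .$$

Consider $\hat b=(nM\sigma^2)^{-1}\sum_iy_ix_i$. By Gaussian integration by parts, its bias is $-\mathbb E[\tanh^2(M\eta)]\,b$, which has norm at most $(M\sigma d)^2d=d/16$. Its total variance is at most $\tilde m/(nM^2\sigma^2)=d^2/256$. Hence $\varepsilon^*\le d^2/128$, whereas $\varepsilon_0=d^2/64$.

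So (1) fails, although both assumptions and the first condition hold. Here $d\sigma=N/(2048\,\tilde m)$. When $Sp\ge\tilde m$, this is within an absolute constant of the threshold in (5).

### 4.2 Roadmap for Proof of Theorem 3

Our priors are uniform distributions on orbits of the following kind.

**Definition 4 (Balanced orbit).** Let $H$ be a compact group of orthogonal matrices and let $g$ be a unit vector. The orbit $Hg$ is *balanced of order $q$* if the Lie algebra of $H$ contains $A_1,\dots,A_q$ such that

$$
A_1g,\dots,A_qg\ \text{ are orthonormal}\qquad\text{and}\qquad\sum_{j=1}^qA_j^2g=-qg. \tag{6}
$$

The unit sphere of a subspace $W$ is balanced of order $\dim W-1$. To see this, let $H$ be the orthogonal group of $W$, choose an orthonormal basis $g,u_1,\dots,u_q$ of $W$, and put $A_j=u_jg^T-gu_j^T$. Then $A_jg=u_j$ and $A_j^2g=-g$.

Lemma 1 turns any balanced orbit in the closure $\overline{\mathcal P}$ into a risk bound. The three terms of $D$ then come from three orbits: the sphere of cores, the rotations of one core (Lemma 2), and the sphere of a subspace built from the $S$ summands (Lemma 3).

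### 4.3 Proof of Theorem 3

**Lemma 1.** *If $\overline{\mathcal P}$ contains a balanced orbit of order $q\ge1$, then $\varepsilon^*\ge(d^{-2}+nv\sigma^2/q)^{-1}$. This holds for any cone $\mathcal P$.*

**Lemma 2.** *If $p\ge1$, there is a unit vector $g\in\mathcal G$ whose orbit under $H=\mathcal U$ is balanced of order $p$.*

**Lemma 3.** *If $p\ge1$ and $S\ge2$, then $\overline{\mathcal P}$ contains a subspace $W$ with $\dim W\ge\frac16\min(Sp,\tilde m)$.*

*Proof of Theorem 3.* By (2) and Lemma 2, $\mathcal P$ contains balanced orbits of orders $\tilde r-1$ and $p$. If $S=1$ or $p=0$, the larger of these orders is $D$. Otherwise Lemma 3 supplies a further orbit of order $\dim W-1$, and

$$\max(p,\dim W-1)\ge\tfrac12\dim W\ge\tfrac1{12}\min(Sp,\tilde m).$$

In either case some orbit has order at least $D$, and Lemma 1 gives (4).

For (1) we may assume $N>0$. The first condition in (5) gives $1/d^2\le1/(2\varepsilon_0)$. The second, or its alternative, gives $v\le64MD/N$, which is equivalent to $nv\sigma^2/D\le1/(2\varepsilon_0)$. Substituting both into (4) yields $\varepsilon^*\ge\varepsilon_0$. ∎

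## 5 Conclusion

The minimax lower bound for LSR-structured GLMs follows from integration by parts on group orbits. The argument keeps the original constants, makes the required radius explicit, and gives a bound at every smaller radius too. It uses the covariate distribution only through $\mathbb E[xx^T]\preceq\sigma^2I$, so Gaussianity is unnecessary. We have not addressed matching upper bounds for general LSR formats.

## Appendix A: Supporting Results

### A.1 Proofs

*Proof of Lemma 1.* Fix an estimator $\hat b$ whose maximal risk $R$ over $\mathcal B_d$ is finite. With respect to a measure that does not depend on $b$, the data have density

$$f=\prod_i\exp\big(\eta_iT(y_i)-a(\eta_i)\big),\qquad \eta_i=\langle b,x_i\rangle .$$

This is continuous in $b$. By Fatou's lemma, the risk is therefore at most $R$ on $\overline{\mathcal B_d}$. Since $\mathcal P$ is a cone, $\overline{\mathcal B_d}$ contains the scaled orbit $d\cdot Hg$.

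Draw $U$ from the Haar probability measure $\mu$ on $H$ and set $b=d\cdot Ug$. Expectations below are over both $U$ and the data. For smooth $\phi$, let $\partial_j\phi(U)$ be the derivative of $\phi(Ue^{tA_j})$ at $t=0$. Invariance of $\mu$ gives

$$\int\partial_j\phi\,\mathrm d\mu=0. \tag{7}$$

By (6), the vectors $\partial_jb=d\cdot UA_jg$ are orthogonal and have norm $d$, and $\sum_j\partial_j^2b=-qb$.

*Step 1: the information.* The scores

$$z_j\triangleq\partial_j\log f=\sum_i\big(T(y_i)-a'(\eta_i)\big)\,\partial_j\eta_i$$

have mean zero given $U$ and the covariates. Write $\eta=\eta_1$. For each fixed $x_1$, apply (7) to $\phi=a'(\eta)\,\partial_j\eta$ and sum over $j$. This gives the last equality in

$$
J\triangleq\sum_j\mathbb E z_j^2=n\sum_j\mathbb E\big[a''(\eta)(\partial_j\eta)^2\big]=nq\,\mathbb E\big[a'(\eta)\,\eta\big].
$$

Since $\mathbb E|\eta|\le\sigma d$, the last expression is at most $nqM\sigma d$. Since $\mathbb E(\partial_j\eta)^2\le\sigma^2d^2$, the preceding one is at most $nq\sigma^2d^2\sup a''$. Hence $J\le nqv\sigma^2d^2$.

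*Step 2: the risk.* With the data fixed, apply (7) to $\phi=\langle\hat b-b,\partial_jb\rangle f$ and sum over $j$. Then integrate over the data, which is permitted because $R$ and $J$ are finite. The result is

$$
qd^2=\mathbb E\Big\langle\hat b-b,\ \sum_jz_j\,\partial_jb-qb\Big\rangle .
$$

The second vector has mean square $d^2(J+q^2)$, because the $\partial_jb$ are orthogonal and the scores are centred given $U$. The Cauchy–Schwarz inequality now gives $q^2d^4\le R\,d^2(J+q^2)$. Therefore

$$
R\ge\frac{q^2d^2}{q^2+J}\ge\Big(\frac1{d^2}+\frac{nv\sigma^2}q\Big)^{-1}.\qquad∎
$$

*Proof of Lemma 2.* For a core $G$, put $Q_k=G_{(k)}G_{(k)}^T$. Below, $k$ ranges over the modes with $m_k>r_k$. Choose a core of unit norm that maximises

$$F(G)=\prod_k(\det Q_k)^{m_k-r_k}.$$

A core of full rank exists, so the maximum is positive and these $Q_k$ are invertible. At the maximiser, $\nabla\log F$ is a multiple of $G$. The multiple is $2p$, since $F$ is homogeneous of degree $2p$. As $\nabla\log\det Q_k=2\,G\times_kQ_k^{-1}$, we obtain

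$$
\sum_k(m_k-r_k)\,G\times_kQ_k^{-1}=pG. \tag{8}
$$

Let $g\in\mathcal G$ be $G$ padded with zeros. Let $w_{ki}\in\mathbb R^{m_k}$ be the $i$th column of $Q_k^{-1/2}$, also padded with zeros. For each of the $p$ triples $(k,i,l)$ with $i\le r_k<l\le m_k$, let $A_{kil}$ be multiplication along mode $k$ by the skew-symmetric matrix $e_lw_{ki}^T-w_{ki}e_l^T$. These operators lie in the Lie algebra of $\mathcal U$. The $l$th mode-$k$ slice of $g$ vanishes, so

$$A_{kil}\,g=g\times_ke_lw_{ki}^T,\qquad A_{kil}^2\,g=-g\times_kw_{ki}w_{ki}^T .$$

Tensors $A_{kil}g$ with different pairs $(k,l)$ have disjoint supports. For a fixed pair, their Gram matrix is $Q_k^{-1/2}Q_kQ_k^{-1/2}=I$. They are therefore orthonormal. Finally, $\sum_iw_{ki}w_{ki}^T$ is $Q_k^{-1}$ padded with zeros, so (8) gives $\sum_{k,i,l}A_{kil}^2g=-pg$. ∎

*Proof of Lemma 3.* Take $g$ and $A_1,\dots,A_p$ from Lemma 2. Let $V=\operatorname{span}\{A_jg\}$ and $L=\lfloor S/2\rfloor\ge S/3$.

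We first show that $U_1V+\dots+U_LV\subseteq\overline{\mathcal P}$ for all $U_1,\dots,U_L\in\mathcal U$. If $C_1,\dots,C_L$ are linear combinations of the $A_j$, then

$$
\sum_{s=1}^LU_sC_sg=\lim_{t\to0}\ \sum_{s=1}^L\big(U_se^{tC_s}+(-U_s)\big)\frac gt .
$$

The expression under the limit has the form (2), with $2L$ summands and the common core $g/t$. If $S$ is odd, we split one summand in two as follows. Since $p\ge1$, some mode has $r_k<m_k$. The columns of the corresponding factor then lie in an even-dimensional subspace of $\mathbb R^{m_k}$. On that subspace the identity is the sum of two orthogonal maps, the blockwise rotations by $60^\circ$ and $-60^\circ$. The factor is thus a sum of two matrices with orthonormal columns, and the core is unchanged.

We now choose the $U_s$ one at a time. Suppose that the sum $W$ built so far has dimension at most $\tilde m/2$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. For a unit vector $u$ and a Haar-distributed $U\in\mathcal U$, we have $\mathbb E[Uuu^TU^T]=I/\tilde m$. Indeed, sign changes in each mode force the off-diagonal entries to vanish, and permutations in each mode make the diagonal entries equal. Hence

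$$\mathbb E\sum_j\|\Pi UA_jg\|^2=p\operatorname{tr}(\Pi)/\tilde m\ge p/2 .$$

The sum on the left is the squared Frobenius norm of $\Pi U$ restricted to $V$. This map is a contraction, so its rank is at least that sum. Some $U$ therefore satisfies $\dim(W+UV)\ge\dim W+p/2$. After $L$ steps, the dimension is at least $\min(Lp/2,\tilde m/2)\ge\frac16\min(Sp,\tilde m)$. ∎

*Proof of Corollaries 1 and 2.* In Corollary 1 we have $N\le p/8+\tilde r-1\le9D/8$, so (5) holds.

For Corollary 2, set every $r_k=r$. The CP cone contains the $r$-dimensional space of diagonal cores. It also contains the $\mathcal U$-orbit of the diagonal core with entries $r^{-1/2}$. This core has $Q_k=I/r$ and satisfies (8), so the proof of Lemma 2 shows that its orbit is balanced of order $p$. Lemma 1 then gives (4) with $D=\max(r-1,p)$. The numerator in the corollary is at most $9D/8$, and we conclude as in the proof of Theorem 3. ∎
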